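# Concavity with respect to the metric and accuracy: an order barrier for marching algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The Subgradient Marching algorithm of Benmansour, Carlier, Peyré and Santambrogio relies on a first-order discrete geodesic distance that is concave in the metric. This paper studies how much accuracy is compatible with this concavity. In dimension at least two, we consider difference equations $DU=\xi$ with a fixed stencil, given near one plane wave by a semialgebraic, uniformly Lipschitz and nondegenerate formula. The scheme need not be monotone or causal, and it may use limiters. If its solution is a concave discrete distance, then its error on a grid of step $h$ is at least $ch$ for some smooth metric arbitrarily close to the Euclidean one. For incoming plane waves of generic direction, we prove the same barrier for differentiable, translation invariant marching rules with any number of unknowns per node. Without locality the barrier is $h^2$, and a convex program of linear size attains this order for smooth metrics away from the cut locus and the boundary.

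**Mathematics Subject Classification** Primary 65N06 · 65N15; Secondary 35F21 · 65K10

## 1 Introduction

This paper deals with discrete geodesic distances that are used to optimize a metric. Such a distance should be accurate, and it should be a concave function of the metric, as the exact distance is.

We show that, for a large class of local schemes, these two requirements are incompatible beyond first order. We also find the best order that can be reached when no local equation is imposed.

### 1.1 Concave approximations of geodesic distances

A positive function $\xi$ on $\mathbb R^d$ defines the distance
$$d_\xi(a,b)=\inf_{\gamma(0)=a,\ \gamma(1)=b}\int_0^1\xi(\gamma(t))\,|\gamma'(t)|\,dt ,$$
which is concave in $\xi$.

Benmansour, Carlier, Peyré and Santambrogio [3] replace $d_\xi(0,\cdot)$ by the solution $U^\xi$ of the upwind scheme $DU=\xi$ of Rouy and Tourin [19]. They prove that $U^\xi$ is still concave in $\xi$ [3, Proposition 3.1], and they compute a subgradient during the front propagation. (As in [3], we also say subgradient for concave functions.) Concavity is the reason why their landscape design and traffic congestion problems remain convex after discretization.

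The upwind scheme is at best first-order accurate. We ask whether a better operator $D$ can raise the order and keep the concavity.

### 1.2 Previous works

*Complexity.* The cost of Subgradient Marching has been reduced since [3]. Reverse differentiation gives the gradient of one objective at essentially the cost of one front propagation, see Mirebeau and Dreo [14]. This leaves the accuracy unchanged.

*High-order schemes.* Higher order is obtained with wider upwind differences [1,20], with WENO reconstructions [24], or with filters [10,16]. It can be combined with a factorization of the source singularity [22]. Jet marching [18] propagates derivatives together with the distance. Semi-Lagrangian schemes [7] can gain accuracy by widening the stencil as $h\to0$.

*Order barriers.* The closest earlier results are Godunov's theorem [11] and its counterpart for Hamilton–Jacobi equations [15]: a monotone scheme on a fixed stencil is at most first-order accurate. Related obstructions are known for positive time integrators [4] and for maximum-norm stability of linear transport schemes [21].

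Monotonicity is a sign condition on the scheme itself, and it is stronger than monotone dependence of the solution on the data. For elliptic equations this difference matters. Some schemes have a nonnegative inverse and exceed the order allowed to monotone schemes, see Li and Zhang [13]. To our knowledge, it was not known whether the eikonal equation offers the same possibility.

*Convex formulations.* A distance can be computed by maximizing over subsolutions, see for instance [2,5,6]. We use this known principle in Sect. 4.3, where our contribution is a second-order error estimate for quadratic elements.

### 1.3 Monotone schemes and monotone solutions

Godunov's argument does not answer our question. In dimension one, consider
$$U_0=0,\qquad U_1=h\xi_1,\qquad \frac{3U_i-4U_{i-1}+U_{i-2}}{2h}=\xi_i\quad(i\ge2).\tag{1.1}$$
This scheme is second-order accurate and is not monotone. Its increments satisfy $U_i-U_{i-1}=\frac13(U_{i-1}-U_{i-2})+\frac23h\xi_i$. Hence $U_i$ is a nonnegative linear combination of the values of $\xi$, and in particular it is concave.

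The obstruction must therefore come from the directions transverse to the geodesics. We show that a nonnegative subgradient cannot follow a generic direction of the lattice unless the scheme diffuses across that direction. This diffusion produces an error of order $h$.

### 1.4 Contributions

The main result is Theorem 3.1. In dimension $d\ge2$, it gives an error of at least $ch$ for every concave discrete distance defined by a fixed stencil scheme that is semialgebraic, Lipschitz and nondegenerate in the sense of Sect. 2.2. The lower bound holds for a smooth metric whose distance map is smooth away from the source.

Theorem 4.1 treats differentiable, translation invariant marching rules with auxiliary unknowns, for an incoming plane wave of generic direction. It also shows that their subgradients are spread over a width of at least $c\sqrt h$.

Proposition 4.2 and Theorem 4.3 show that, with no locality assumption, the best locally uniform order is exactly two, for smooth metrics and interior geodesics away from the cut locus.

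## 2 Discrete geodesic distances

### 2.1 Concavity and comparison

Let $\Omega=[-1,1]^d$, $h=1/n$ and $\Omega_h=\Omega\cap h\mathbb Z^d$. The source is the origin, and $N$ is the number of nodes. The letters $c,C$ denote positive constants independent of $h$.

A *discrete distance* is a family, indexed by $h$, of maps $\xi\in(0,\infty)^{\Omega_h}\mapsto U^\xi\in\mathbb R^{\Omega_h}$. We call it *concave* if each $\xi\mapsto U^\xi(z)$ is concave and nonnegative, and if $U^1$ is bounded independently of $h$. Section 3 only uses the following consequence.

**Proposition 2.1** *For a concave discrete distance there is $K$, independent of $h$, such that for all $\xi,\eta$ with values in $(\frac12,2)$ and all $\theta\ge0$,*
$$\eta\le\xi+\theta\quad\Longrightarrow\quad U^\eta\le U^\xi+K\theta.\tag{2.1}$$

*Proof* A nonnegative concave function on a half-line is nondecreasing, so $U^\xi$ is nondecreasing in $\xi$. Concavity and nonnegativity on the ray through $\xi$ give $U^{s\xi}\le sU^\xi$ for $s\ge1$. Since $\eta\le(1+2\theta)\xi$ and $\xi\le2$, we get $U^\eta\le U^\xi+2\theta U^\xi\le U^\xi+4\theta U^1$. □

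### 2.2 Fixed stencil schemes

Fix a finite set $S\subset\mathbb Z^d\setminus\{0\}$. The *stencil* of a node $z$ is $z+h(S\cup\{0\})$. For a function $U$ and a vector $q\in\mathbb R^d$, define the following elements of $\mathbb R\times\mathbb R^S$:
$$J_hU(z)=\Big(U(z),\Big(\frac{U(z+hk)-U(z)}h\Big)_{k\in S}\Big),\qquad\langle q\rangle=\big(0,(q\cdot k)_{k\in S}\big).$$
Fix an open ball $\omega$ with center $x_*$, whose closure lies in the interior of $\Omega\setminus\{0\}$. Put $p_*=x_*/|x_*|$, and fix an open ball $B$ centered at $\big(|x_*|,(p_*\cdot k)_{k\in S}\big)$. Both balls may be arbitrarily small.

The grid is split into a set $X_h\supset\omega\cap\Omega_h$ and a set $\Gamma_h$, used for initialization and boundary conditions. Our assumptions only concern metrics equal to $1$ on $\Gamma_h$, and steps $h<h_0$.

**(S1)** On $X_h$ one has $D_hU^\xi=\xi$, where $D_hU(z)$ depends on $U$ only through its values on the stencil of $z$. The values of $U^\xi$ on $\Gamma_h$ are a fixed function of its values on $X_h\setminus\omega$.

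**(S2)** There is a semialgebraic function $F$ on $(0,h_0)\times\omega\times B$ such that $D_hU(z)=F(h,z,J_hU(z))$ whenever $z\in\omega$ and $J_hU(z)\in B$.

**(S3)** There are $\lambda,\Lambda>0$ such that, for $s\ge0$ and all arguments in the domain of $F$,
$$|F(h,x,J)-F(h,x,J')|\le\Lambda|J-J'|,\qquad F(h,x,J+s\langle p_*\rangle)-F(h,x,J)\ge\lambda s .$$

Any finite formula made of arithmetic operations, roots, maxima, minima and tests is semialgebraic. We do not assume that $D_hU=\xi$ has a unique solution.

After shrinking $\omega$, $B$ and $h_0$, (S3) holds if $F$ is consistent with $|\nabla u|$ and is $C^1$ up to $h=0$. For generic $p_*$, this covers upwind differences of any order, their factored versions, and WENO formulas with a fixed positive regularization parameter. By Euler's identity, (S3) also holds if $F=F(J)$ is consistent, Lipschitz and positively homogeneous of degree one, which covers minmod limiters. Blending two $C^1$ schemes with a piecewise linear continuous filter, as in [10], preserves (S3). Formulas that are discontinuous near every plane wave are not covered.

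### 2.3 Test metrics

For $\varphi\in C_c^\infty(\omega)$ with $|\nabla\varphi|\le\frac14$, put
$$u(x)=|x|+\varphi(x),\qquad\xi=|\nabla u|,\qquad \xi(0)=1.\tag{2.2}$$
The metric $\xi$ is smooth and equals $1$ outside $\omega$. Moreover $u=d_\xi(0,\cdot)$. Indeed, every curve from $0$ to $x$ has length at least $u(x)$. The steepest descent curve of $u$ from $x$ reaches the origin, because $|\nabla u|\ge\frac34$, and it has exactly this length.

First order is attained on these metrics. Take the upwind scheme of [3], initialized by $\xi(0)|z|$ in a fixed small ball around the source. It is concave by the argument of [3, Proposition 3.1]. Outside the ball $D_hu=\xi+O(h)$, so the comparison principle gives $(1-Ch)u\le U^\xi\le(1+Ch)u$.

## 3 First-order barrier

This section proves that the preceding rate cannot be improved.

**Theorem 3.1** *Let $d\ge2$. Consider a discrete distance that satisfies (S1)–(S3) and is concave, or more generally satisfies (2.1). For every $m\ge1$ and $\varepsilon>0$, there are a metric (2.2) with $\|\varphi\|_{C^m}\le\varepsilon$ and a constant $c>0$ such that*
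$$\max_{z\in\omega\cap\Omega_h}|U^\xi(z)-d_\xi(0,z)|\ge ch\qquad\text{for all small }h.$$

The proof is by contradiction. An error $o(h)$ forces the first-order truncation error to vanish (Sect. 3.3). Property (2.1) gives a nonnegative Green function for the linearized scheme (Sect. 3.4). These two facts are incompatible (Sect. 3.5).

### 3.1 Generic polynomial distance maps

Fix $\varepsilon_0\in(0,1)$ such that $|q-p_*|\le\varepsilon_0$ implies $|\langle q\rangle-\langle p_*\rangle|\le\lambda/(4\Lambda)$. Let $\mathcal P$ be the space of polynomials of degree at most $r=\max(m,2,|S|)$, and let $P_*\in\mathcal P$ be the Taylor polynomial of $|x|$ at $x_*$.

Choose a smooth cutoff $\chi$ supported in the unit ball and equal to $1$ on the ball of radius $\frac12$. Set
$$\varphi_P(x)=\chi\big((x-x_*)/\rho\big)\,(P(x)-|x|).$$
The corresponding distance map (2.2) equals $P$ on the ball $\omega_0$ of center $x_*$ and radius $\rho/2$.

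We have $\|\varphi_{P_*}\|_{C^m}=O(\rho)$. We can therefore fix $\rho$, choose a small open ball $\mathcal N\subset\mathcal P$ around $P_*$, and reduce $h_0$, so that for all $P\in\mathcal N$:

- $\varphi_P$ is allowed in (2.2) and $\|\varphi_P\|_{C^m}\le\varepsilon$;
- on $\omega_0$, one has $|\nabla P-p_*|\le\varepsilon_0$, and $J_hP$ lies in the concentric ball $\frac12B$ of half radius.

On $(0,h_0)\times\omega_0\times\mathcal N$ define the scaled truncation error and the linearized coefficients
$$\tau(h,x,P)=\frac{F(h,x,J_hP(x))-|\nabla P(x)|}h,\qquad a(h,x,P)=\nabla_JF(h,x,J_hP(x)),$$
with $a=0$ where the gradient does not exist. We write $a=(a_0,(a_k)_{k\in S})$. The next lemma is the only use of semialgebraicity.

**Lemma 3.2** *There is a dense open set $\mathcal O\subset\omega_0\times\mathcal N$ such that, near each point of $\{0\}\times\mathcal O$, the following holds. The functions $a$ and $\tau$ extend continuously to $h=0$, the latter with values in $[-\infty,\infty]$. For $h>0$, $F$ is $C^1$ near $(h,x,J_hP(x))$.*

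*Proof* We use these standard facts [23].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic function on an open set is $C^1$ off a relatively closed semialgebraic set of lower dimension.
- A bounded semialgebraic function of one variable has one-sided limits.
- A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$. If it has empty interior, it is nowhere dense.

Let $f(h,v)$, where $v=(x,P)$, be a component of $a$ or the function $\tau/(1+|\tau|)$. It is bounded and semialgebraic. It is $C^1$ off a set $Z\subset\{h>0\}$ of dimension at most $\dim(\omega_0\times\mathcal N)$. Hence $\overline Z\cap\{h=0\}$ is nowhere dense in $\omega_0\times\mathcal N$.

Let $f_0(v)=\lim_{h\to0}f(h,v)$. For $i\ge1$, let $h_i(v)>0$ be the largest $h'\le h_0$ such that $|f(h,v)-f_0(v)|\le1/i$ for all $h<h'$. The functions $f_0,h_1,h_2,\dots$ are semialgebraic. By Baire's theorem they are simultaneously continuous at a dense set of points. At such a point $v$, we have $f(h,v')\to f_0(v)$ as $(h,v')\to(0,v)$. The set of all $v$ with this last property is semialgebraic and dense, so its interior is dense.

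Let $\mathcal O$ be the intersection of the finitely many dense open sets obtained in this way. Since $r\ge|S|$, the linear map $P\mapsto J_hP(x)$ is onto. Thus $(h,x,P)\mapsto(h,x,J_hP(x))$ is a submersion, and the $C^1$ regularity of $\tau$ implies that of $F$. □

### 3.2 Local modifications of the discrete distance

Suppose from now on that Theorem 3.1 fails. Given $P\in\mathcal N$, let $u,\xi$ be defined by $\varphi_P$, and write $U=U^\xi$. Then
$$\delta_h:=h+h^{-1}\max_{\omega\cap\Omega_h}|U-u|\longrightarrow0\tag{3.1}$$
along a sequence of steps, which may depend on $P$. In Sects. 3.2–3.4, $h$ is small and belongs to this sequence.

Fix $\delta_0>0$ smaller than both $1/(4\Lambda)$ and a quarter of the radius of $B$. A grid function $W$ is a *modification* if $W=U$ outside $\omega_0$ and $|J_h(W-U)|\le\delta_0$.

At a node whose stencil meets $\omega_0$, (3.1) shows that $J_hU$ is within $O(\delta_h)$ of $\frac12B$. So $D_hW$ is given by $F$ at such a node. At the other nodes of $X_h$ we have $D_hW=\xi$. In particular $D_hW$ takes its values in $(\frac12,2)$.

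**Lemma 3.3** *If $W,W'$ are modifications, $\theta\ge0$, and $D_hW\le D_hW'+\theta$ on $X_h$, then $W\le W'+K\theta$.*

*Proof* By (2.1), it suffices to show that $W=U^\eta$, where $\eta=D_hW$ is extended by $1$ on $\Gamma_h$.

The map $\Phi:\eta\mapsto U^\eta|_{X_h}$ from $(\frac12,2)^{X_h}$ to $\mathbb R^{X_h}$ is continuous by (2.1) and injective by (S1). Its image is open, by invariance of domain.

Put $W_s=U+s(W-U)$. The set of $s\in[0,1]$ for which $W_s|_{X_h}$ lies in this image is open and contains $0$. By (S1), it is also the set where $W_s=U^{D_hW_s}$, which is closed. It therefore contains $1$. □

We will use modifications that increase steeply across a hyperplane. Let $\ell$ be an affine function with $|\nabla\ell-p_*|\le\varepsilon_0$. For $R\ge1$ put
$$b_\ell=Rh\arctan\frac\ell{Rh},\qquad\sigma_\ell=\Big(1+\frac{\ell^2}{R^2h^2}\Big)^{-1}.$$
Since $|\arctan''|\le\arctan'$, Taylor's formula gives
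$$\frac{b_\ell(z+hk)-b_\ell(z)}h=\sigma_\ell(z)\big(\nabla\ell\cdot k+O(1/R)\big),$$
uniformly in $z$, $h$ and $\ell$.

Take a cutoff $\zeta\in C_c^\infty(\omega_0)$ with $0\le\zeta\le1$, and at most $2d$ such functions $\ell_i$. Set $b=\zeta\sum_ib_{\ell_i}$ and $\sigma=\zeta\sum_i\sigma_{\ell_i}$. If $R$ is fixed large enough, then
$$|b|\le Ch,\qquad|J_hb-\sigma\langle p_*\rangle|\le\frac\lambda{2\Lambda}\sigma+Ch .$$
By (S3), if $s\ge0$ is small and both $W$ and $W+sb$ are modifications, then
$$D_h(W+sb)-D_hW\ge s\Big(\frac\lambda2\sigma-Ch\Big)\quad\text{on }X_h.\tag{3.2}$$
The constants depend on $\zeta$ but not on the $\ell_i$.

### 3.3 Vanishing of the truncation error

The bound (3.1) only gives $D_hu-\xi=o(1)$ directly. Comparison improves this by a factor $h$.

**Proposition 3.4** *For every $(x_0,P)\in\mathcal O$, one has $\tau(0,x_0,P)=0$.*

*Proof* Suppose that $\tau(0,x_0,P)<0$. Then there is $c_1>0$ such that $D_hu\le\xi-c_1h$ on a fixed neighborhood of $x_0$ in $\omega_0$.

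Choose a basis $q_1,\dots,q_d$ of $\mathbb R^d$ with $|q_i-p_*|\le\varepsilon_0$. For small $\alpha>0$, this neighborhood contains
$$Q=\{x\ ;\ |q_i\cdot(x-x_0)|\le\alpha\ \text{ for all }i\}.$$
Define $b$ and $\sigma$ with the $2d$ functions $q_i\cdot(x-x_0)\pm\alpha$ and a cutoff $\zeta$ equal to $1$ near $Q$. Choose a smooth $\psi$, compactly supported in the interior of $Q$, with $\psi(x_0)>0$ and $\Lambda|J_h\psi|\le c_1$. Put
$$W=u+h\psi\ \text{ on }Q,\qquad W=U\ \text{ elsewhere}.$$
By (3.1), $J_h(W-U)=O(\delta_h)$. There are three kinds of nodes.

- If the stencil lies in $Q$, then $D_hW\le D_hu+c_1h\le\xi$.
- If the stencil misses $Q$, then $D_hW=\xi$.
- Otherwise $D_hW\le\xi+C\delta_h$. One of the affine functions is then $O(h)$ at the node, so $\sigma\ge c$.

Hence $D_hW\le\xi+C_1\delta_h\sigma$ on $X_h$. With $s=2C_1\delta_h/\lambda$, inequality (3.2) gives
$$D_h(W-sb)\le\xi+C\delta_hh .$$
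By Lemma 3.3, $W-sb\le U+C\delta_hh$. At a node $z_h$ nearest to $x_0$, this yields $h\psi(z_h)\le C\delta_hh$, which is false for small $h$.

If $\tau(0,x_0,P)>0$, take $W=u-h\psi$ on $Q$. The same argument gives $D_h(W+sb)\ge\xi-C\delta_hh$, hence $U\le W+sb+C\delta_hh$, and the same contradiction. □

### 3.4 A nonnegative Green function

**Proposition 3.5** *Let $(x_0,P)\in\mathcal O$, $p=\nabla P(x_0)$ and $a_k=a_k(0,x_0,P)$. There is $G:\mathbb Z^d\to[0,\infty)$ such that*
$$\sup_{t\in\mathbb R}\ \sum_{|p\cdot j-t|\le1}G(j)<\infty,\tag{3.3}$$
*and, for every finitely supported $w$,*
$$\sum_jG(j)\sum_{k\in S}a_k\big(w(j+k)-w(j)\big)=w(0).\tag{3.4}$$

*Proof* Let $Q\subset\omega_0$ be a ball centered at $x_0$, small enough for Lemma 3.2 to apply on it. Let $Q'$ be the concentric ball of half radius, and let $z_h$ be a node nearest to $x_0$. Put $W=u$ on $Q$ and $W=U$ elsewhere.

If a grid function $w$ is supported in $Q'$, then $W+sw$ is a modification for small $s$. The map $s\mapsto D_h(W+sw)$ is differentiable at $0$. Its derivative is
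$$L_hw(z)=a(h,z,P)\cdot J_hw(z)$$
if the stencil of $z$ meets $Q'$, and $L_hw(z)=0$ otherwise. Applying Lemma 3.3 to $W+sw$ and $W$, and letting $s\downarrow0$, gives
$$w(z_h)\le K\max_{X_h}(L_hw)^+ .$$
In particular $w(z_h)$ is a linear function of $L_hw$. By the Hahn–Banach theorem, it extends to a linear form $\mu_h$ on $\mathbb R^{X_h}$ dominated by $f\mapsto K\max f^+$. Thus
$$\mu_h\ge0,\qquad\sum_z\mu_h(z)\le K,\qquad\sum_z\mu_h(z)L_hw(z)=w(z_h).\tag{3.5}$$

Now take $w=\zeta b_\ell$, where $\zeta$ is supported in $Q'$ and equals $1$ near $x_0$, and $\ell(x)=p\cdot(x-z_h)-th$. By (3.2), $L_hw\ge\frac\lambda2\zeta\sigma_\ell-Ch$. Since $|w|\le Ch$, (3.5) gives $\sum\mu_h\zeta\sigma_\ell\le Ch$, uniformly in $t$. The functions $G_h(j)=\mu_h(z_h+hj)/h$ therefore satisfy
$$\sum_{|p\cdot j-t|\le1}\zeta(z_h+hj)\,G_h(j)\le C .$$
A subsequence converges pointwise to some $G\ge0$, and (3.3) follows from Fatou's lemma.

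To obtain (3.4), apply (3.5) to $z\mapsto w((z-z_h)/h)$ and pass to the limit. The sum has a bounded number of terms, the coefficients converge by Lemma 3.2, and the term containing $a_0$ is $O(h)$. □

### 3.5 Necessity of transverse diffusion

*Proof of Theorem 3.1* Since $\mathcal O$ is open and $d\ge2$, we can choose $(x_0,P)\in\mathcal O$ such that $p=\nabla P(x_0)$ is not parallel to any difference of two distinct points of $S\cup\{0\}$. There is then a vector $e\perp p$ for which the numbers $e\cdot k$, $k\in S\cup\{0\}$, are distinct.

For $\Pi\in\mathcal P$ and small $s$, Proposition 3.4 applies to both $P$ and $P+s\Pi$. As $h\to0$, it gives
$$\int_0^sa(h,x_0,P+s'\Pi)\cdot J_h\Pi(x_0)\,ds'=|p+s\nabla\Pi(x_0)|-|p|+o(h).$$
Take first $\Pi=q\cdot(x-x_0)$. Take next $\Pi=(e\cdot(x-x_0))^2$ and divide by $h$. In both cases let $h\to0$, then differentiate at $s=0$. With $a_k=a_k(0,x_0,P)$, we get
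$$\sum_{k\in S}a_kk=\frac p{|p|},\qquad\sum_{k\in S}a_k(e\cdot k)^2=0 .$$
Together with Proposition 3.5, this contradicts Lemma 3.6 below. □

The last step of the following proof uses the classical fact that a differential operator of order greater than two cannot generate a positive evolution, see Pawula [17].

**Lemma 3.6** *Let $p\ne0$ and $e\perp p$, with the numbers $e\cdot k$, $k\in S\cup\{0\}$, distinct. Suppose that $\sum_{k\in S}a_kk=p/|p|$ and that some $G\ge0$ satisfies (3.3) and (3.4). Then $\sum_{k\in S}a_k(e\cdot k)^2\ne0$.*

*Proof* Write $t_j=p\cdot j/|p|$ and $y_j=e\cdot j$. Then $\sum a_kt_k=1$ and $\sum a_ky_k=0$. The $y_k$, $k\in S$, are distinct and nonzero, and the $a_k$ are not all zero. By Vandermonde's determinant there is a smallest $\kappa\ge2$ such that
$$A:=\frac1{\kappa!}\sum_{k\in S}a_ky_k^\kappa\ne0 .$$
Suppose that $\kappa\ge3$.

Let $\nu_T$ be the measure on $\mathbb R^2$ obtained by placing the mass $T^{-\kappa}G(j)$ at $(t_j/T^\kappa,y_j/T)$ for each $j$. By (3.3), $\nu_T(I\times\mathbb R)\le C(|I|+T^{-\kappa})$ for every interval $I$. Along a sequence $T\to\infty$, these measures converge vaguely to a measure $\nu\ge0$ with $\nu(I\times\mathbb R)\le C|I|$.

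By (3.3) and dominated convergence, (3.4) holds for bounded functions supported in a slab $\{|t_j|\le C\}$. Apply it to $j\mapsto w(t_j/T^\kappa,y_j/T)$, where $w\in C_c^\infty(\mathbb R^2)$. By Taylor's formula, the inner sum in (3.4) equals
$$T^{-\kappa}(\partial_tw+A\,\partial_y^\kappa w)+O(T^{-\kappa-1}),$$
and it vanishes outside a fixed compact subset of $\mathbb R^2$. Hence
$$\int(\partial_tw+A\,\partial_y^\kappa w)\,d\nu=w(0,0).\tag{3.6}$$

For $g\in C_c^\infty(\mathbb R)$, the projection of $g(y)\nu$ on the $t$ axis has a density $I_g$, with $|I_g|\le C\|g\|_\infty$. Equation (3.6) says that $I_g'=A\,I_{g^{(\kappa)}}$ on $\{t\ne0\}$ and that
$$I_g(0^-)-I_g(0^+)=g(0).$$
In particular $I_g$ is smooth on each half-line, with $|I_g''|\le C\|g^{(2\kappa)}\|_\infty$.

The functional $g\mapsto I_g(0^-)$ is positive and bounded, so it is given by a finite measure $\pi$. Since $I_g(0^+)\ge0$ for $g\ge0$, we have $\pi(\{0\})\ge1$. For $g\ge0$ and $s>0$, Taylor's formula gives
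$$0\le I_g(-s)\le\int\big(g-sA\,g^{(\kappa)}\big)\,d\pi+Cs^2\|g^{(2\kappa)}\|_\infty .$$
Replace $g$ by $g(\cdot/\theta)$ and $s$ by $s\theta^\kappa$, and let $\theta\to0$. By dominated convergence,
$$0\le\pi(\{0\})\big(g(0)-sA\,g^{(\kappa)}(0)\big)+Cs^2\|g^{(2\kappa)}\|_\infty .$$
Since $\kappa\ge3$, we can choose $g\ge0$ equal to $y^2+Ay^\kappa$ near $0$. Then $\kappa!A^2s\le Cs^2$ for all $s>0$, which is impossible. □

## 4 Extensions

This section examines two ways of leaving the class of Sect. 2.2. The first keeps a marching structure and meets the same barrier. The second gives it up and gains one order.

### 4.1 Marching with auxiliary unknowns

A marching algorithm may store derivatives at each node, as in [18], and may read the metric at several nodes. We study such rules on the lattice $\mathbb Z^d$, for a plane wave with unit direction $p$.

Each node carries a vector $V(j)$ of fixed dimension, whose first component is the arrival time $U(j)$. Consider an update rule
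$$V(j)=\Psi\big((V(j+k))_{k\in S_-},(\xi(j+k))_{k\in S'}\big),\tag{4.1}$$
where $S_-$ and $S'$ are finite and $p\cdot k<0$ on $S_-$. We make two assumptions.

**(M1)** $\Psi$ commutes with the addition of a constant to the arrival times. For $\xi=1$, it has a solution $V^0(j)=(p\cdot j,v_0)$ with $v_0$ constant, and it is differentiable at the corresponding arguments.

If $\xi-1$ has finite support, (4.1) has a unique solution equal to $V^0$ for $p\cdot j$ sufficiently negative.

**(M2)** The computed arrival time $U^\xi(0)$ is concave and nondecreasing on the set of metrics with values in $(\frac12,2)$ that equal $1$ off a finite set. For each $j$, it is given by this solution of (4.1) when $\xi-1$ is supported at $j$ and is small enough.

The algorithm may thus switch to other rules for larger perturbations. We denote by $G(j)=\partial U^\xi(0)/\partial\xi(j)$ its gradient at $\xi=1$.

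The test problems are $u=p\cdot x+\varphi$ and $\xi=|\nabla u|$, with $\varphi\in C_c^\infty(\mathbb R^d)$ and $|\nabla\varphi|\le\frac14$. As in Sect. 2.3, $u$ is the exact arrival time. The error at the origin for the step $h$ is
$$E_h(\varphi)=h\,U^{\xi(h\,\cdot)}(0)-u(0).$$

**Theorem 4.1** *Let $d\ge2$, and suppose that $p$ is not parallel to a nonzero vector of $\mathbb Z^d$. Assume (M1), (M2), and that $E_h(\varphi)\to0$ for every test problem. Then, for large $T$,*
$$\sum_{p\cdot j\ge-T}G(j)\le CT,\qquad\sum_{p\cdot j\ge-T}G(j)\operatorname{dist}(j,\mathbb Rp)^2\ge cT^2.\tag{4.2}$$
*Moreover, for each $m$ there are functions $\varphi$, arbitrarily small in $C^m$, such that $E_h(\varphi)\le-c_\varphi h$ for all small $h$, with $c_\varphi>0$.*

With $T=1/h$, (4.2) says that the root mean square distance of the subgradient to the geodesic, over a unit length, is at least $c\sqrt h$.

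*Proof* Choose a unit vector $e\perp p$ with $e\cdot j\ne0$ for all $j\in\mathbb Z^d\setminus\{0\}$. Write $t=p\cdot x$ and $y=e\cdot x$, and let $t_j,y_j$ be their values at $j$. By (M2), $G\ge0$. A concave function that has partial derivatives at a point is differentiable there, so
$$U^\xi(0)\le\sum_jG(j)(\xi(j)-1).\tag{4.3}$$

*Generating function.* By (M1), the linearization of (4.1) has constant coefficients:
$$\dot V(j)=\sum_{k\in S_-}M_k\dot V(j+k)+\sum_{k\in S'}b_k\dot\xi(j+k).$$
Thus $G(j)$ is the first component of the finite sum of the products $M_{k_1}\cdots M_{k_i}b_k$ with $i\ge0$ and $k_1+\dots+k_i+k=j$. On the support of $G$ we therefore have $t_j\le C_0$ and $|j|\le C_0(1+|t_j|)$.

Put $\widehat G(\beta,s)=\sum_jG(j)\exp(\beta t_j+\mathrm is y_j)$. For real $s$ and large $\beta$, the Neumann series and Cramer's rule give
$$\Delta\,\widehat G=Y,\qquad\Delta(\beta,s)=\det\Big(I-\sum_{k\in S_-}M_k\exp(\beta t_k+\mathrm isy_k)\Big),\tag{4.4}$$
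where $Y$ is entire. The function $\Delta-1$ is a finite combination of exponentials $\exp(\beta t_k+\mathrm isy_k)$ with $k\in\mathbb Z^d$ and $t_k<0$, hence $y_k\ne0$. So $\Delta(\beta,0)\to1$ as $\beta\to+\infty$, and $s\mapsto\Delta(0,s)$ has mean value $1$ on $\mathbb R$.

*Mass.* Let $\psi(t)=\exp(-1/(t+2))$ for $t>-2$, and $\psi(t)=0$ otherwise. Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ near
$$\Sigma=\{x\ ;\ -2\le t\le1,\ |x|\le3C_0\}.$$
For small $h$ and $j$ in the support of $G$, either $hj\in\Sigma$ or $ht_j<-2$.

Take $\varphi=\pm\varepsilon\chi\psi(t)$ with $\varepsilon$ small. On the support of $G$ we have $\xi(hj)=1\pm\varepsilon\psi'(ht_j)$. Convergence and (4.3), used with both signs, give
$$h\sum_jG(j)\psi'(ht_j)\longrightarrow\psi(0)>0 .$$
The function $\psi'$ is bounded and nonnegative, vanishes for $t\le-2$, and is positive on $[-1,1]$. Hence $cT\le\sum_{t_j\ge-T}G(j)\le CT$ for large $T$.

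It follows that $\widehat G$ and its derivatives in $s$ converge for $\operatorname{Re}\beta>0$, where (4.4) holds by analytic continuation. Also $\widehat G(\beta,0)\ge c/\beta$ for small $\beta>0$.

*Second moment.* By (4.4), the function
$$H(\beta)=\sum_jG(j)\,y_j^2\exp(\beta t_j)=-\partial_s^2\widehat G(\beta,0)$$
is an entire function divided by $\Delta(\beta,0)^3$. It is therefore meromorphic at $0$.

Suppose that $H(\beta)=O(1/\beta)$. Then, for small $|s|$ and small $\beta>0$,
$$\operatorname{Re}\widehat G(\beta,s)\ge\widehat G(\beta,0)-\tfrac12s^2H(\beta)\ge\frac c{2\beta}.$$
Since $Y$ is locally bounded, (4.4) forces $\Delta(0,s)=0$ for small $s$, hence for all $s$. This contradicts its mean value.

So $H(\beta)\sim c\beta^{-\kappa}$ for an integer $\kappa\ge2$. Karamata's Tauberian theorem for positive measures [9, Sect. XIII.5] turns this into $\sum_{t_j\ge-T}G(j)y_j^2\sim cT^\kappa/\kappa!$. This proves (4.2).

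*Error.* Take $\varphi=-\varepsilon\chi\psi(t)y^2$, so that $u(0)=0$. On $\Sigma$ we have $\psi^2\le9\psi'$, and for small $\varepsilon$,
$$\xi^2=(1-\varepsilon\psi'y^2)^2+4\varepsilon^2\psi^2y^2\le1-\varepsilon\psi'y^2 .$$
Thus $\xi-1\le-\frac\varepsilon2\psi'y^2$ on $\Sigma$, while $\xi=1$ where $t<-2$. By (4.3) and the second moment bound,
$$E_h(\varphi)\le-\frac\varepsilon2h^3\sum_jG(j)\psi'(ht_j)\,y_j^2\le-c\varepsilon h .\qquad\square$$

### 4.2 A barrier without locality

Some loss of accuracy is unavoidable as soon as the metric is only known at the nodes. The following observation is analogous to Korovkin's saturation theorem for positive operators [12].

**Proposition 4.2** *Let $d\ge2$, $n\ge2$ and $0<\varepsilon\le\frac14$. Put $z=(\lfloor n/2\rfloor h,h,0,\dots,0)$, and let $\xi=1+\varepsilon x_2(x_2-h)$ on $\Omega$. Every discrete distance that is nondecreasing in the metric, and in particular every concave one, has an error of at least $\varepsilon h^2/36$ at $z$ for one of the metrics $1$ and $\xi$.*

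*Proof* At the nodes $\xi\ge1$, so $U^\xi(z)\ge U^1(z)$. Integration along the segment $[0,z]$ gives $d_\xi(0,z)\le|z|(1-\varepsilon h^2/6)$, whereas $d_1(0,z)=|z|\ge\frac13$. The two signed errors therefore differ by at least $\varepsilon h^2/18$. □

### 4.3 A second-order concave distance

Split each grid cube into the $d!$ simplices of the standard triangulation, and let $\mathcal V_h$ be the space of continuous piecewise quadratic functions. For $a,b\in\Omega$, define
$$d^h_\xi(a,b)=\max\big\{Z(b)-Z(a)\ ;\ Z\in\mathcal V_h,\ |\nabla(Z|_T)(z)|\le\xi(z)\text{ for each simplex }T\text{ and each vertex }z\text{ of }T\big\}.\tag{4.5}$$
This is a second-order cone program with $O(N)$ unknowns and $O(N)$ local constraints. A subgradient is obtained by summing the Lagrange multipliers at each node. The maximizer depends on both endpoints, and no local equation is imposed on $d_\xi^h(0,\cdot)$.

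Below, a smooth metric is a $C^\infty$ function on $\mathbb R^d$ that lies between two positive constants.

**Theorem 4.3** *For every positive grid function $\xi$, $d_\xi^h$ is a distance on $\Omega$, and it is concave in $\xi$.*

*Let $\xi_0$ be a smooth metric and $a_0\ne b_0$. Suppose that $b_0$ is not in the cut locus of $a_0$, and that their minimal geodesic lies in the interior of $\Omega$. Then there are $C$ and $m$ such that*
$$|d_\xi^h(a,b)-d_\xi(a,b)|\le Ch^2$$
*for all $h$, all $(a,b)$ close to $(a_0,b_0)$, and all smooth metrics $\xi$ close to $\xi_0$ in $C^m(\mathbb R^d)$.*

For $\xi_0=1$, $a_0=0$ and $b_0=(\frac12,0,\dots,0)$, every such neighborhood contains the data of Proposition 4.2 when $\varepsilon$ and $h$ are small. The order two is therefore optimal.

*Proof* The feasible set is symmetric and contains small linear functions. This gives symmetry and positivity, and the triangle inequality is immediate. The constraints are jointly convex in $(Z,\xi)$, which gives concavity.

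If $Z$ is feasible, then $\nabla Z$ is affine on each simplex. So $|\nabla Z|$ is bounded by the piecewise linear interpolant of $\xi$, hence by $\xi+Ch^2$. Integration along the minimal geodesic gives $d^h_\xi(a,b)\le d_\xi(a,b)+Ch^2$.

Conversely, let $f$ be given by Lemma 4.4 below, and let $Z$ be its quadratic Lagrange interpolant. On each simplex $|\nabla Z-\nabla f|\le Ch^2$, and $|Z-f|\le Ch^3$. Hence $Z/(1+Ch^2)$ is feasible, and $d^h_\xi(a,b)\ge d_\xi(a,b)-Ch^2$. □

The proof of the lemma averages subsolutions to make them strict and then smooths them, an idea from weak KAM theory [8].

**Lemma 4.4** *For $(\xi,a,b)$ as in Theorem 4.3, there is a function $f$, bounded in $C^3(\Omega)$ uniformly in these data, with $|\nabla f|\le\xi$ on $\Omega$ and $f(b)-f(a)=d_\xi(a,b)$.*

*Proof* Consider first $(\xi,a,b)=(\xi_0,a_0,b_0)$. Let $\gamma$ be the minimal geodesic, extended to $\mathbb R$ and parametrized by $\xi$-length, with $\gamma(0)=a$ and $\gamma(L)=b$. For small $\alpha>0$, it is still the unique minimal geodesic on $[-4\alpha,L+4\alpha]$, without conjugate points.

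Put $a_1=\gamma(-2\alpha)$, $a_2=\gamma(-3\alpha)$ and $f_i=d_\xi(a_i,\cdot)-d_\xi(a_i,a)$. The arc $\Sigma=\gamma([-\alpha,L+\alpha])$ has an open neighborhood $O$ that avoids $a_1$, $a_2$ and their cut loci, and on which $d_\xi(a_2,\cdot)>d_\xi(a_1,\cdot)$.

Let $\Theta$ be smooth, with $\Theta(t)=t$ on $[-\alpha,L+\alpha]$ and $0\le\Theta'<1$ elsewhere. The function
$$f_3=\Theta\big((f_1+f_2)/2\big)$$
is Lipschitz on $\mathbb R^d$ and smooth on $O$. It satisfies $|\nabla f_3|\le\xi$ almost everywhere, and $f_3(b)-f_3(a)=L$.

We claim that $|\nabla f_3|<\xi$ on $O\setminus\Sigma$. If equality holds at $x\in O$, then $\nabla f_1(x)=\nabla f_2(x)$. The minimal geodesics from $a_1$ and $a_2$ then reach $x$ with the same velocity, so the one from $a_2$ passes through $a_1$. It coincides with $\gamma$ between these two points, hence everywhere. Thus $x=\gamma(t)$ with $t=f_1(x)=f_2(x)$. Equality also requires $\Theta'(t)=1$, so $x\in\Sigma$.

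Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $\Sigma$. Mollify $f_3$ and multiply it by a constant slightly less than $1$. This gives a smooth $g$ with $|\nabla g|<\xi$ on $\Omega$, arbitrarily close to $f_3$ in $C^1$ on the support of $\chi$. Set $f=\chi f_3+(1-\chi)g$, so that
$$\nabla f=\chi\nabla f_3+(1-\chi)\nabla g+(f_3-g)\nabla\chi .$$
By the claim, $|\nabla f|<\xi$ on the support of $\nabla\chi$ if $g$ is close enough to $f_3$. Elsewhere in $\Omega$, $|\nabla f|\le\xi$ by convexity. Also $f(b)-f(a)=L$.

For nearby data, keep $\alpha$, $\Theta$, $\chi$ and $g$, and recompute $f_3$. By compactness and the implicit function theorem, a unique minimal geodesic without conjugate points persists under small perturbations of its endpoints and of the metric. So $f_3$ varies continuously in $C^3$ on the support of $\chi$, if $m$ is large enough. It still satisfies $|\nabla f_3|\le\xi$ and $f_3(b)-f_3(a)=d_\xi(a,b)$. The two strict inequalities, for $g$ on $\Omega$ and for $f$ on the support of $\nabla\chi$, hold on compact sets and therefore persist. □

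## 5 Conclusion

The first-order accuracy of Subgradient Marching is forced by the concavity on which the method relies. In dimension at least two, no fixed stencil scheme satisfying (S1)–(S3) can keep this concavity and reach an error $o(h)$ for all smooth metrics. Under (M1) and (M2), auxiliary unknowns do not help, and they cannot remove the transverse spreading of the subgradient. Replacing the local equation by a convex program raises the order to two away from the cut locus and the boundary, and this is optimal.

Our first-order barriers do not cover stencils that grow as $h\to0$, or coefficients that blow up or oscillate at the grid scale. The program (4.5) treats one pair of points at a time. We leave open whether it can be solved at a cost comparable to one front propagation.
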